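# STRONG STATIONARITY BY REGULARIZATION IN THE OPTIMAL CONTROL OF NONSMOOTH, SEMILINEAR PARABOLIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing a nonsmooth state equation is expected to lose the sign condition that distinguishes strong stationarity. We show how to recover it. We treat tracking-type problems with distributed controls in at most three space dimensions, governed by semilinear parabolic systems with finitely many transversal affine kinks. If the problems with smoothing parameter $\varepsilon$ are solved up to a residual $O(\sqrt\varepsilon)$ and their Hessians stay bounded below, then every accumulation point is M-stationary. It is strongly stationary if the desired state is nonresonant. For scalar equations this explicit condition excludes only countably many constant shifts of the desired state. For systems whose diffusion is compatible with the kinks, it excludes countably many shifts along a fixed rough function. Both thresholds are sharp, and no smoothing avoids exceptional data. Finally, a gradient method with a fixed number of additional line searches stops after $O(\varepsilon^{-2})$ iterations, and for $\varepsilon\searrow0$ its outputs accumulate only at strongly stationary points, resonant or not. Scalar equations may carry control bounds that differ from the values of the nonlinearity at its kinks.

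**Key words.** Optimal control of PDEs, nonsmooth optimization, strong stationarity, regularization

## 1. Introduction.

Meyer and Susu [13] derived two optimality systems for the control of nonsmooth semilinear parabolic equations. Directional differentiability of the control-to-state map gives *strong stationarity*, which is equivalent to the absence of descent directions (B-stationarity). Smoothing the equation gives a weaker system. For the heat equation with nonlinearity $-\max\{y,0\}$, the limit does not show that the adjoint state is nonnegative where the state vanishes.

This gap matters, because smoothing is a standard way to compute. The loss is commonly regarded as inherent, see [13, Remarks 4.16 and 5.6], [3, Section 1] and [1, Section 1]. In [3] it is also pointed out that it is unclear how to solve the strong stationarity system numerically. We address both issues for the problems described in Assumption 2.1.

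- The second-order conditions of the smoothed problems contain the missing information. Limits of approximate second-order stationary points are M-stationary (Theorem 4.3). They are strongly stationary for nonresonant desired states (Theorem 5.4).
- Neither the admissible residual $O(\sqrt\varepsilon)$ nor the lower bound on the Hessians can be relaxed by an unbounded factor (Proposition 6.1). For exceptional data, even local minimizers of an arbitrary smoothing can have a limit that is not strongly stationary (Proposition 6.3).
- A fixed number of line searches removes the exception (Theorem 5.6). For a scalar equation with one kink, one direction and its negative suffice.

The difficulty is that the regularized states may oscillate about a kink, so that the derivatives of the smoothed max-function converge only weakly. Where the adjoint state has the wrong sign, however, every crossing of the kink adds negative curvature to the objective. A lower bound on the Hessian therefore bounds the total variation of these derivatives and forces strong convergence.

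The closest earlier results are finite-dimensional. Fukushima and Pang [7] and Scholtes [17] obtain B-stationary limits from second-order conditions under a nondegeneracy hypothesis on the iterates or the limit. M-stationary limits are obtained in [17, 18], and the effect of inexact solves is studied in [10]. These arguments use finitely many multipliers. In Lebesgue spaces, weak limits convexify the conditions [12], and the smoothing limit in [3] is only C-stationary. In some elliptic problems, C- and strong stationarity coincide, see [15, Corollary 4.1] and [5]. We borrow from that literature the use of Stampacchia's lemma on the kink set. In our setting the two notions differ for an open set of desired states (Section 6.2). Second variations concentrated on an interface also occur in unstable free boundary problems [14].

On the algorithmic side, [4] proves Clarke stationarity for a trust-region method, and [6] studies a descent method for nonsmooth PDEs. Non-infinitesimal tests are used in [16] to reach B-stationary points of finite-dimensional DC programs. We know of no earlier method for nonsmooth PDE control that has an iteration bound and is shown to have only strongly stationary limits without a hypothesis on the iterates or the limit.

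Section 2 fixes the setting and the stationarity concepts. Section 3 treats the first-order limit, and Section 4 the second-order information. Section 5 contains the two results on strong stationarity. Section 6 applies them to the heat equation of [13] and gives the counterexamples.

**Notation.** We write $Q=\,]0,T[\,\times\Omega$, $s_+=\max\{s,0\}$, and $|E|$ for Lebesgue measure. The norm and scalar product of $L^2(Q)^m$ are $\|\cdot\|$ and $(\cdot,\cdot)$. A function is called *Hölder* if it is locally Hölder continuous in $Q$ with some positive exponent. The parameter $\varepsilon\in\,]0,1]$ runs through a null sequence, and subsequences are not relabeled. Constants $C$ do not depend on $\varepsilon$.

## 2. Standing Assumptions and Preliminaries.

We consider

$$
\left.\begin{aligned}
\min\quad & J(y,u):=\int_Q \Big(\tfrac12|y-y_d|^2+\ell(t,x,y)+\tfrac\alpha2|u-u_d|^2\Big)+\tfrac\beta2\|y(T)-y_T\|_{L^2(\Omega)}^2\\
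\text{s.t.}\quad & \partial_t y-D\Delta y+f(y)=u\ \text{ in }Q,\qquad y(0)=y_0,\qquad u\in U\ \text{ a.e. in }Q.
\end{aligned}\right\}\tag{P}
$$

**Assumption 2.1.**

1. $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded Lipschitz domain, and $D$ is a positive diagonal $m\times m$ matrix. The boundary conditions are homogeneous, of Dirichlet type ($V=H_0^1(\Omega)^m$) or of Neumann type ($V=H^1(\Omega)^m$).
2. The nonlinearity is
$$f(y)=F(y,z(y)),\qquad z_i(y)=\sigma_i(y)_+,\qquad \sigma_i(y)=c_i\cdot y-a_i,\qquad i=1,\dots,N.$$
Here $c_i\neq0$, and $F\in C^3(\mathbb R^{m+N};\mathbb R^m)$ has bounded derivatives of orders one to three. For every $y\in\mathbb R^m$, the vectors $c_i$ with $i\in I(y):=\{i:\sigma_i(y)=0\}$ are linearly independent.
3. $\alpha>0$, $\beta\ge0$, $y_0,y_T\in V$, $y_d\in L^\infty(Q)^m$ and $u_d\in C^3(\bar Q)^m$. The function $\ell\in C^2(\bar Q\times\mathbb R^m)$ and its derivatives up to order two are bounded.
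4. Either $U=\mathbb R^m$, or $m=1$ and $U$ is a nonempty closed interval with $f(\xi)\notin\partial U$ for every *kink* $\xi$, that is, every zero of some $\sigma_i$.

For $m=1$, item 2 covers all continuous functions with finitely many $C^3$ pieces and bounded derivatives. The independence condition is the kink qualification of [9]. Let $\mathcal I$ be the finite set of pairs $(i,I(y))$ with $y\in\mathbb R^m$ and $i\in I(y)$. For $(i,I)\in\mathcal I$, define $v_{i,I}\in\operatorname{span}\{c_l:l\in I\}$ by

$$c_i\cdot v_{i,I}=1,\qquad c_l\cdot v_{i,I}=0\quad\text{for }l\in I\setminus\{i\}.\tag{2.1}$$

We denote the projection onto $U$ by $\Pi$ and the set of admissible controls in $L^2(Q)^m$ by $U_{\rm ad}$.

Let $\mathcal D$ be the domain of the Laplacian in $L^2(\Omega)^m$, and set $\mathbb W=H^1(0,T;L^2(\Omega)^m)\cap L^2(0,T;\mathcal D)$. This space embeds into $C([0,T];V)$, $H^1(Q)^m$ and $L^6(Q)^m$, and compactly into $L^2(Q)^m$. We use three standard facts.

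**(E)** For a bounded matrix function $M$, the problem $\partial_t\eta-D\Delta\eta+M\eta=h$, $\eta(0)=\eta_0$, has a unique solution, and $\|\eta\|_{\mathbb W}\le C(\|h\|+\|\eta_0\|_V)$. The constant depends on $M$ only through $\|M\|_{L^\infty}$. The same holds backward in time. Consequently the control-to-state map $S:L^2(Q)^m\to\mathbb W$ is well defined and Lipschitz continuous. We put $j(u)=J(S(u),u)$.

**(R)** Let $v\in\mathbb W$ and $g=\partial_tv\mp D\Delta v$. If $g\in L^6(Q)^m$, then $v$ is Hölder. If $g$ is also Hölder, then so are $\partial_tv$, $\nabla v$ and $\nabla^2v$. Both statements come with estimates on compact subsets of $Q$. These are the interior $L^p$ and Schauder estimates [11, Ch. IV].

**(S)** If $v,\partial_tv,\nabla v,\nabla^2v\in L^2_{\rm loc}(Q)$, then $\partial_tv=\Delta v=0$ a.e. on $\{v=0\}$. This is Stampacchia's lemma [8, Lemma 7.7], applied to $v$ and to $\nabla v(t,\cdot)$.

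**Definition 2.2.** A control $\bar u$ with state $\bar y$ is *C-stationary* if there are $p\in\mathbb W$ and $\chi\in L^\infty(Q)^N$ such that

$$-\partial_tp-D\Delta p+M_\chi^\top p=\bar y-y_d+\partial_y\ell(\cdot,\bar y),\qquad p(T)=\beta(\bar y(T)-y_T),\tag{2.2a}$$
$$\bar u=\Pi(u_d-p/\alpha),\tag{2.2b}$$
$$0\le\chi_i\le1,\qquad\chi_i=1\text{ on }\{\sigma_i(\bar y)>0\},\qquad\chi_i=0\text{ on }\{\sigma_i(\bar y)<0\}.\tag{2.2c}$$

Here and below, with the derivatives of $F$ taken at $(\bar y,z(\bar y))$,

$$M_\chi:=\partial_yF+\sum_i\chi_i\,\partial_{z_i}F\,c_i^\top,\qquad q_i:=p\cdot\partial_{z_i}F.$$

The control is *M-stationary* if in addition $\chi_i\in\{0,1\}$ a.e. on $\{q_i>0\}$ for all $i$. It is *strongly stationary* if in addition

$$q_i\le0\quad\text{a.e. on }\{\sigma_i(\bar y)=0\},\qquad i=1,\dots,N.\tag{2.3}$$

With $\lambda=M_\chi^\top p$, condition (2.3) gives $\lambda\cdot v\ge p\cdot f'(\bar y;v)$ for all $v\in\mathbb R^m$. This is the sign condition (5.2b) of [13].

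**Lemma 2.3.** *Let $\bar u$ be C-stationary. Then $p$, $q_i$, $\bar u$, $\bar y$, $\partial_t\bar y$, $\nabla\bar y$ and $\nabla^2\bar y$ are Hölder. The set $O:=\{u_d-p/\alpha\in\operatorname{int}U\}$ is open and contains each $\{\sigma_i(\bar y)=0\}$ up to a null set.*

*Proof.* Apply (R) to (2.2a), use (2.2b), and apply both parts of (R) to the state equation. If $U=\mathbb R^m$, then $O=Q$. Otherwise $m=1$, and (S) gives $\bar u=f(\xi)\notin\partial U$ a.e. on $\{\bar y=\xi\}$. By (2.2b), $u_d-p/\alpha\in\operatorname{int}U$ there. □

**Lemma 2.4.** *Let $\bar u$ be C-stationary, $u\in L^2(Q)^m$ and $\eta=S(u)-\bar y$. Then*

$$j(u)-j(\bar u)=\big(\alpha(\bar u-u_d)+p,\,u-\bar u\big)-\sum_i\int_Qq_iR_i(\eta)+O(\|u-\bar u\|^2),\tag{2.4}$$

*where $R_i(\eta):=(\sigma_i(\bar y)+c_i\cdot\eta)_+-\sigma_i(\bar y)_+-\chi_i\,c_i\cdot\eta$. If $\bar u$ is strongly stationary, then $j(u)\ge j(\bar u)-o(\|u-\bar u\|)$ for $u\in U_{\rm ad}$. In particular, $\bar u$ is then B-stationary.*

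*Proof.* Testing (2.2a) with $\eta$ gives

$$\partial_yJ(\bar y,\bar u)\eta=(p,u-\bar u)-\big(p,\,f(\bar y+\eta)-f(\bar y)-M_\chi\eta\big).$$

Taylor's formula for $F$ shows that $f(\bar y+\eta)-f(\bar y)-M_\chi\eta=\sum_i\partial_{z_i}F\,R_i(\eta)+O(|\eta|^2)$. Since $\int_Q|p||\eta|^2\le C\|u-\bar u\|^2$, expanding $J$ yields (2.4).

For admissible $u$, the first term in (2.4) is nonnegative. Moreover, $0\le R_i(\eta)\le|c_i\cdot\eta|$, and $R_i(\eta)=0$ where $|c_i\cdot\eta|<|\sigma_i(\bar y)|$. Under (2.3) we obtain

$$\int_Qq_iR_i(\eta)\le C\,\|q_i\|_{L^2(\{0<|\sigma_i(\bar y)|\le|c_i\cdot\eta|\})}\,\|\eta\|=o(\|u-\bar u\|).\qquad\square$$

## 3. Regularization.

We smooth the max-function by convolution, as in [2].

**Assumption 3.1.** The kernel $\rho:\mathbb R\to[0,\infty[$ is continuous, with $\int\rho=1$, $\int|s|\rho(s)\,ds<\infty$ and $s\rho(s)\to0$ for $|s|\to\infty$. The set $\{\rho>0\}$ is an interval.

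Put $\rho_\varepsilon=\varepsilon^{-1}\rho(\cdot/\varepsilon)$, $\max_\varepsilon=(\cdot)_+*\rho_\varepsilon$ and $H(s)=\int_{-\infty}^s\rho$. Then

$$|{\max}_\varepsilon(s)-s_+|\le C\varepsilon,\qquad{\max}_\varepsilon'(s)=H(s/\varepsilon),\qquad{\max}_\varepsilon''(s)=\rho_\varepsilon(s)\le\frac{C}{\varepsilon+|s|}.\tag{3.1}$$

Examples are the softplus function, $\frac12(s+\sqrt{s^2+\varepsilon^2})$, and the function $\max^{(2)}_\varepsilon$ of [13, Section 6.1], whose kernel is $\frac34(1-s^2)_+$.

Set $z_i^\varepsilon(y)=\max_\varepsilon(\sigma_i(y))$ and $f_\varepsilon(y)=F(y,z^\varepsilon(y))$. Let $S_\varepsilon$ and $j_\varepsilon$ be the corresponding solution map and reduced objective. By (E) and (3.1),

$$\|S_\varepsilon(u)-S_\varepsilon(\tilde u)\|_{\mathbb W}\le C\|u-\tilde u\|,\qquad\|S_\varepsilon(u)-S(u)\|_{\mathbb W}\le C\varepsilon.\tag{3.2}$$

The superposition operator of $f_\varepsilon$ is of class $C^2$ from $L^6$ to $L^2$. Hence $j_\varepsilon$ is of class $C^2$ by the implicit function theorem. With $y=S_\varepsilon(u)$, its gradient is $j_\varepsilon'(u)=\alpha(u-u_d)+p$, where

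$$-\partial_tp-D\Delta p+f_\varepsilon'(y)^\top p=y-y_d+\partial_y\ell(\cdot,y),\qquad p(T)=\beta(y(T)-y_T).\tag{3.3}$$

If $\partial_t\eta-D\Delta\eta+f_\varepsilon'(y)\eta=h$ and $\eta(0)=0$, then $j_\varepsilon''(u)[h,h]=J''(y,u)[(\eta,h)^2]-(p,f_\varepsilon''(y)[\eta,\eta])$. Separating the terms that contain $\max_\varepsilon''$, we find

$$j_\varepsilon''(u)[h,h]=-\sum_i\int_Qq_i^\varepsilon\,\rho_\varepsilon(\sigma_i(y))\,(c_i\cdot\eta)^2+O(\|h\|^2),\qquad q_i^\varepsilon:=p\cdot\partial_{z_i}F(y,z^\varepsilon(y)).\tag{3.4}$$

The last term in the expansion is uniform in $\varepsilon$ and in $u$ from bounded sets.

To each $u$ we associate

$$\hat u:=\Pi(u_d-p/\alpha),\qquad\hat y:=S_\varepsilon(\hat u),\qquad r_\varepsilon(u):=\|u-\hat u\|.$$

Thus $r_\varepsilon$ is the first-order residual. It equals $\|j_\varepsilon'(u)\|/\alpha$ if $U=\mathbb R^m$. By (R), $p$ and $\hat y$ are continuous in $Q$. For a sequence $(u_\varepsilon)$ we write $y_\varepsilon,p_\varepsilon,\hat u_\varepsilon,\hat y_\varepsilon$ for these quantities and put $\chi_i^\varepsilon:=H(\sigma_i(y_\varepsilon)/\varepsilon)$.

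**Proposition 3.2** (First-order limit)**.** *Let $(u_\varepsilon)\subset U_{\rm ad}$ be bounded with $r_\varepsilon(u_\varepsilon)\to0$. Then a subsequence converges in $L^2(Q)^m$ to a C-stationary control $\bar u$ with multipliers $(p,\chi)$, and the following hold.*

1. *$y_\varepsilon\to\bar y$ in $\mathbb W$, and $\chi^\varepsilon\rightharpoonup^*\chi$ in $L^\infty(Q)^N$.*
2. *On compact subsets of $Q$, $p_\varepsilon\to p$ and $\hat y_\varepsilon\to\bar y$ uniformly, and $\nabla_{t,x}\hat y_\varepsilon$ is uniformly bounded.*
3. *$\|y_\varepsilon-\hat y_\varepsilon\|_{\mathbb W}\le Cr_\varepsilon(u_\varepsilon)$.*

*Proof.* By (E), $y_\varepsilon$ and $p_\varepsilon$ are bounded in $\mathbb W$. For a subsequence, $p_\varepsilon\to p$ weakly in $\mathbb W$ and strongly in $L^2$, and $\chi^\varepsilon\rightharpoonup^*\chi$. Hence $\hat u_\varepsilon$ and $u_\varepsilon$ converge to $\bar u:=\Pi(u_d-p/\alpha)$. Items 1 and 3 follow from (3.2).

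We may assume $y_\varepsilon\to\bar y$ a.e. This gives (2.2c) and $f_\varepsilon'(y_\varepsilon)\rightharpoonup^*M_\chi$, so (3.3) passes to the limit (2.2a).

Finally, $(\partial_t+D\Delta)p_\varepsilon$ and $(\partial_t-D\Delta)\hat y_\varepsilon=\hat u_\varepsilon-f_\varepsilon(\hat y_\varepsilon)$ are bounded in $L^6$. By (R), $p_\varepsilon$ and $\hat y_\varepsilon$ are uniformly Hölder on compact sets. So is $\hat u_\varepsilon-f_\varepsilon(\hat y_\varepsilon)$, because the $f_\varepsilon$ are uniformly Lipschitz. The second part of (R) and the Arzelà–Ascoli theorem give item 2. □

## 4. Second-Order Information.

**Definition 4.1.** A bounded sequence $(u_\varepsilon)\subset U_{\rm ad}$ is *second-order stationary* if, for some $\Lambda\ge0$ and all $\varepsilon$,

$$r_\varepsilon(u_\varepsilon)\le\Lambda\sqrt\varepsilon,\tag{4.1}$$
$$j_\varepsilon''(u_\varepsilon)[h,h]\ge-\Lambda\|h\|^2\quad\text{for all }h\text{ vanishing outside }O_\varepsilon:=\{u_d-p_\varepsilon/\alpha\in\operatorname{int}U\}.\tag{4.2}$$

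Local minimizers of $j_\varepsilon$ on $U_{\rm ad}$ satisfy both conditions with $\Lambda=0$. Indeed, the gradient then vanishes on $O_\varepsilon$, and bounded $h$ with compact support in $O_\varepsilon$ are feasible directions for both signs. The tolerance in (4.2) need not tend to zero.

In this section, $(u_\varepsilon)$ is second-order stationary and converges as in Proposition 3.2. We abbreviate $O_i:=O\cap\{q_i>0\}$, which is open by Lemma 2.3.

**Lemma 4.2.** *For every compact $K\subset O_i$ and all small $\varepsilon$,*

$$\int_K\rho_\varepsilon(\sigma_i(y_\varepsilon))\le C_K.\tag{4.3}$$

*Proof.* It suffices to argue near a point $(t_0,x_0)\in O_i$. Let $I=I(\bar y(t_0,x_0))$. Choose $\kappa>0$ and a ball $B$ around the point such that $\bar B\subset O_i$ and

$$q_i>2\kappa,\qquad|\sigma_l(\bar y)|>2\kappa\quad(l\notin I)\qquad\text{on }\bar B.$$

The states $y_\varepsilon$ need not converge uniformly, so we set $E_\varepsilon:=B\cap\{|y_\varepsilon-\hat y_\varepsilon|>\delta\}$. By Proposition 3.2.2 we can fix $\delta>0$ such that, for small $\varepsilon$,

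$$q_i^\varepsilon\ge\kappa,\qquad|\sigma_l(y_\varepsilon)|\ge\kappa\quad(l\notin I)\qquad\text{on }B\setminus E_\varepsilon.$$

Moreover, $B\subset O_\varepsilon$ for small $\varepsilon$, and all $q_l^\varepsilon$ are uniformly bounded on $B$. Proposition 3.2.3, (4.1) and Chebyshev's inequality give $|E_\varepsilon|\le C\varepsilon$. Hence (3.1) implies

$$\int_{E_\varepsilon}\rho_\varepsilon(\sigma_l(y_\varepsilon))\le C\quad\text{for all }l,\qquad\int_B\rho_\varepsilon(\sigma_l(y_\varepsilon))\le C\quad\text{for }l\notin I.\tag{4.4}$$

If $i\notin I$, we are done.

Otherwise, take $\varphi\in C_c^\infty(B)$ equal to one near $(t_0,x_0)$, and put

$$\eta=\varphi\,v_{i,I},\qquad h_\varepsilon=\partial_t\eta-D\Delta\eta+f_\varepsilon'(y_\varepsilon)\eta.$$

Then $h_\varepsilon$ is bounded in $L^2$ and vanishes outside $O_\varepsilon$. Insert it into (4.2) and use (3.4). The terms with $l\in I\setminus\{i\}$ vanish by (2.1). The terms with $l\notin I$, and the integral over $E_\varepsilon$ in the $i$-th term, are bounded by (4.4). What remains is

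$$\kappa\int_{B\setminus E_\varepsilon}\rho_\varepsilon(\sigma_i(y_\varepsilon))\,\varphi^2\le C.$$

Together with (4.4), this proves the claim. □

**Theorem 4.3** (M-stationarity)**.** *Under Assumptions 2.1 and 3.1, every second-order stationary sequence has accumulation points in $L^2(Q)^m$, and each of them is M-stationary. Along a subsequence, $\chi_i^\varepsilon\to\chi_i$ in $L^1_{\rm loc}(O_i)$, and $\chi_i$ is the characteristic function of a set of locally finite perimeter in $O_i$.*

*Proof.* Apply Proposition 3.2 to a subsequence that converges to the given accumulation point. Let $K\subset O_i$ be compact, and abbreviate $g_\varepsilon=\rho_\varepsilon(\sigma_i(y_\varepsilon))$. By (3.1) and (4.3),

$$\|g_\varepsilon\|_{L^1(K)}\le C,\qquad\|g_\varepsilon\|_{L^2(K)}\le C\varepsilon^{-1/2}.$$

The chain rule in $H^1(Q)$ gives $\nabla_{t,x}\chi_i^\varepsilon=g_\varepsilon\nabla_{t,x}(c_i\cdot y_\varepsilon)$. We split $y_\varepsilon=\hat y_\varepsilon+(y_\varepsilon-\hat y_\varepsilon)$ and use Proposition 3.2 and (4.1):

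$$\int_K|\nabla_{t,x}\chi_i^\varepsilon|\le C\|g_\varepsilon\|_{L^1(K)}\|\nabla_{t,x}\hat y_\varepsilon\|_{L^\infty(K)}+C\|g_\varepsilon\|_{L^2(K)}\|y_\varepsilon-\hat y_\varepsilon\|_{H^1(Q)}\le C.$$

By compactness in $BV$, we conclude that $\chi_i^\varepsilon\to\chi_i$ in $L^1_{\rm loc}(O_i)$ and $\chi_i\in BV_{\rm loc}(O_i)$.

Let $0<\theta<1/2$. Since $\{\rho>0\}$ is an interval, it contains the compact set $\{\theta\le H\le1-\theta\}$. So $\rho\ge c_\theta>0$ on that set, and (4.3) yields

$$\big|K\cap\{\theta\le\chi_i^\varepsilon\le1-\theta\}\big|\le C\varepsilon/c_\theta.$$

Strong convergence now shows that $\chi_i\in\{0,1\}$ a.e. in $O_i$. Outside $O$ we have $\sigma_i(\bar y)\ne0$ a.e. by Lemma 2.3, so the same holds there by (2.2c). □

## 5. Strong Stationarity.

### 5.1. Nonresonant data.

If an M-stationary point violates (2.3), the optimality system is overdetermined on a set of positive measure. We make this precise. For $m=1$ and a kink $\xi$ with one-sided derivatives $f'_\pm(\xi)$, define

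$$y_\xi^\pm:=\xi+\partial_y\ell(\cdot,\xi)+\alpha(\partial_t+D\Delta)u_d-\alpha f_\pm'(\xi)\big(u_d-f(\xi)\big).$$

**Definition 5.1.** The desired state $y_d$ is *nonresonant* if one of the following holds.

(a) $m=1$, and for every kink $\xi$ we have $y_d\notin\{y_\xi^-,y_\xi^+\}$ a.e. on the set $\{(f_+'(\xi)-f_-'(\xi))(u_d-f(\xi))>0\}$.

(b) $U=\mathbb R^m$, every $c_i$ is an eigenvector of $D$, and no function $v_{i,I}\cdot y_d$, $(i,I)\in\mathcal I$, agrees with a Hölder function on a set of positive measure.

The eigenvector condition holds if the diffusion coefficients are equal, or if each $\sigma_i$ depends on a single component. Condition (a) can be checked directly from the data, smooth or not. Condition (b) is met only by rough $y_d$. Systems with smooth desired states are covered by Section 5.2.

**Proposition 5.2.** *Let $y_d\in L^\infty(Q)^m$ be arbitrary.*

1. *If $m=1$, then $y_d+s$ is nonresonant for all but countably many $s\in\mathbb R$.*
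2. *If $U=\mathbb R^m$ and every $c_i$ is an eigenvector of $D$, there is $w\in C([0,T])^m$, independent of $y_d$, such that $y_d+sw$ is nonresonant for all but countably many $s\in\mathbb R$.*

*Proof.* Each of the finitely many functions $y_\xi^\pm-y_d$ has at most countably many level sets of positive measure. This proves item 1.

For item 2, take $w=w_0v_0$, with $w_0$ from Lemma A.1 and $v_0\cdot v_{i,I}\neq0$ for all $(i,I)\in\mathcal I$. Suppose that (b) fails for uncountably many $s$. Then one pair $(i,I)$ serves for uncountably many of them: $v_{i,I}\cdot(y_d+sw)=g_s$ on a set $Z_s$, with $g_s$ Hölder and $|Z_s|>0$. Since $|Q|<\infty$, two of these sets meet in positive measure. On their intersection, $(s-s')(v_0\cdot v_{i,I})\,w_0=g_s-g_{s'}$. This contradicts Lemma A.1. □

**Lemma 5.3.** *If $y_d$ is nonresonant, then every M-stationary control is strongly stationary.*

*Proof.* Suppose that (2.3) fails for some $i$. Then there is $Z\subset O$ with $|Z|>0$ on which $\sigma_i(\bar y)=0$ and $q_i>0$, the signs of all $\sigma_l(\bar y)$ are constant, and $\chi_i$ equals a constant $\theta\in\{0,1\}$. All identities below hold a.e. on $Z$.

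*Case (a).* Here $\bar y=\xi$, and $q_i>0$ means $(f_+'(\xi)-f_-'(\xi))\,p>0$. By (S) and the state equation, $\bar u=f(\xi)$. Hence $p=\alpha(u_d-f(\xi))$ by (2.2b). A second use of (S) gives $(\partial_t+D\Delta)p=\alpha(\partial_t+D\Delta)u_d$. Since $\theta\in\{0,1\}$, the coefficient $M_\chi$ equals $f_-'(\xi)$ or $f_+'(\xi)$. Now (2.2a) says that $y_d=y_\xi^-$ or $y_d=y_\xi^+$, a contradiction.

*Case (b).* Let $I$ be the constant value of $I(\bar y)$ on $Z$. Define a $C^3$ function $G$ by replacing $z_l(y)$ in $F(y,z(y))$ by $\sigma_l(y)$ if $\sigma_l(\bar y)>0$ on $Z$, and by zero otherwise. Then $f(\bar y)=G(\bar y)$ on $Z$.

Let $l\in I$ and $Dc_l=\mu_lc_l$. By (S),

$$0=(\partial_t-\mu_l\Delta)\sigma_l(\bar y)=c_l\cdot(\bar u-G(\bar y)),\qquad\text{so}\qquad c_l\cdot\big(p-\alpha(u_d-G(\bar y))\big)=0.$$

By Lemma 2.3, we may apply (S) to the last expression with the operator $\partial_t+\mu_l\Delta$. This yields

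$$c_l\cdot(\partial_t+D\Delta)p=\alpha\,c_l\cdot(\partial_t+D\Delta)(u_d-G(\bar y)).$$

By linearity, the same holds with $v:=v_{i,I}$ in place of $c_l$. Further, (2.1) gives $p\cdot M_\chi v=p\cdot G'(\bar y)v+\theta q_i$. Multiplying (2.2a) by $v$, we arrive at

$$v\cdot y_d=v\cdot\big[\bar y+\partial_y\ell(\cdot,\bar y)+\alpha(\partial_t+D\Delta)(u_d-G(\bar y))\big]-p\cdot G'(\bar y)v-\theta q_i.$$

The right-hand side is Hölder by Lemma 2.3, again a contradiction. □

Theorem 4.3 and Lemmas 5.3 and 2.4 together give the first main result.

**Theorem 5.4** (Strong stationarity of the regularization limit)**.** *Let Assumptions 2.1 and 3.1 hold, and let $y_d$ be nonresonant. Then every accumulation point of a second-order stationary sequence is strongly stationary, and hence B-stationary. This applies in particular to bounded sequences of local minimizers of the regularized problems.*

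### 5.2. Arbitrary data.

Proposition 6.3 will show that exceptional data cannot be removed by a better choice of smoothing. We therefore replace the infinitesimal test (4.2) by finite steps in a few directions.

Fix nonzero functions $0\le\varphi_\nu\in C_c^\infty(Q)$, $\nu\ge1$, with $\|\varphi_\nu\|_{C^2}\le2^{-\nu}$. We require that every neighborhood of every point of $Q$ contains the support of some $\varphi_\nu$ that is positive at this point. For continuous $b:Q\to\,]-\infty,1]$, put

$$\Phi[b]:=\sum_\nu\Big(\min_{\operatorname{supp}\varphi_\nu}b\Big)_+\varphi_\nu.$$

It follows directly that

$$\{\Phi[b]>0\}=\{b>0\},\qquad0\le\Phi[b]\le b_+,\qquad|\partial_t\Phi[b]|+|\Delta\Phi[b]|\le Cb_+.\tag{5.1}$$

Moreover, $\Phi[b]$ is a $C^2$-limit of functions in $C_c^\infty(Q)$. Locally uniform convergence of $b$ implies convergence of $\Phi[b]$ in $C^2(\bar Q)$.

Let $u\in U_{\rm ad}$, with $y$, $p$, $\hat y$ as in Section 3. For $(i,I)\in\mathcal I$, define

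$$b_{i,I}:=\min\Big\{1,\ \ p\cdot\partial_{z_i}F(\hat y,z(\hat y)),\ \ \operatorname{dist}(u_d-p/\alpha,\mathbb R^m\setminus U),\ \ \min_{l\notin I}|\sigma_l(\hat y)|\Big\},$$

where entries that involve an empty set are omitted. With $\eta=\Phi[b_{i,I}]\,v_{i,I}$, the *trial controls* of $u$ are

$$\Pi\big(u+\tau(\partial_t\eta-D\Delta\eta)+f_\varepsilon(y+\tau\eta)-f_\varepsilon(y)\big),\qquad\tau=\pm1,\pm\tfrac12,\pm\tfrac14,\dots,\quad|\tau|\ge\varepsilon.\tag{5.2}$$

If the projection is inactive, the state of (5.2) is simply $y+\tau\eta$.

**Algorithm 5.5.** Given $\varepsilon$, start from $u=u^0\in U_{\rm ad}$ and repeat the following.

1. If $r_\varepsilon(u)>\sqrt\varepsilon$, replace $u$ by $u+s(\hat u-u)$. Here $s$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ that lowers $j_\varepsilon$ by at least $\frac\alpha2s\,r_\varepsilon(u)^2$.
2. Otherwise, if some trial control lowers $j_\varepsilon$ by more than $\varepsilon^2$, replace $u$ by it.
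3. Otherwise stop and return $u_\varepsilon:=u$.

No second derivatives are evaluated. Since $\mathcal I$ is finite, an iteration needs $O(1+|\log\varepsilon|)$ solutions of parabolic equations.

**Theorem 5.6** (Strong stationarity for all data)**.** *Let Assumptions 2.1 and 3.1 hold, and fix $u^0$. Algorithm 5.5 stops after at most $C\varepsilon^{-2}$ iterations. For $\varepsilon\searrow0$, its outputs have accumulation points in $L^2(Q)^m$, and each of them is strongly stationary. Moreover, for every $i$ and every compact $K\subset O\cap\{q_i>0\}$,*

$$\big|K\cap\{|\sigma_i(\bar y)|\le\tau\}\big|\le C_K\,\tau\qquad\forall\,\tau>0.\tag{5.3}$$

*Proof.* (i) *Termination.* We have $j_\varepsilon(u)\ge\frac\alpha2\|u-u_d\|^2-C$ and $j_\varepsilon(u^0)\le C$. So all iterates $u$, and all associated $\hat u$, lie in a ball independent of $\varepsilon$. On this ball $|j_\varepsilon''[h,h]|\le C\varepsilon^{-1}\|h\|^2$ by (3.1) and (3.4). Since $\hat u=\Pi(u-j_\varepsilon'(u)/\alpha)$, we have $(j_\varepsilon'(u),\hat u-u)\le-\alpha\,r_\varepsilon(u)^2$. Hence step 1 accepts some $s\ge\varepsilon/C$. Every iteration except the last thus lowers $j_\varepsilon$ by at least $\varepsilon^2/C$, which gives the bound.

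(ii) *Passage to the limit.* The outputs are bounded and satisfy $r_\varepsilon(u_\varepsilon)\le\sqrt\varepsilon$, so Proposition 3.2 applies. Let $\bar u$ be an accumulation point, and fix $(i,I)\in\mathcal I$. Along a subsequence, the functions $b_{i,I}$ converge locally uniformly to

$$b:=\min\Big\{1,\ q_i,\ \operatorname{dist}(u_d-p/\alpha,\mathbb R^m\setminus U),\ \min_{l\notin I}|\sigma_l(\bar y)|\Big\}.$$

Put $\varphi=\Phi[b]$ and $\eta=\varphi\,v_{i,I}$. For fixed $\tau=\pm2^{-k}$, the trial controls (5.2) converge in $L^2$ to $\Pi(u^\tau)$, where

$$u^\tau:=\bar u+\tau(\partial_t\eta-D\Delta\eta)+f(\bar y+\tau\eta)-f(\bar y).$$

By (5.1), $|u^\tau-\bar u|\le C|\tau|\,b_+$. On $\{b>0\}\subset O$, the distance of $\bar u=u_d-p/\alpha$ to $\mathbb R^m\setminus U$ is at least $b$. So $\Pi(u^\tau)=u^\tau$ for small $|\tau|$, and $S(u^\tau)=\bar y+\tau\eta$. The stopping criterion and (3.2) then give $j(u^\tau)\ge j(\bar u)$.

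(iii) *The sign condition.* We add the expansions (2.4) for $u^\tau$ and $u^{-\tau}$, with $\tau=2^{-k}$ small. Their first terms vanish, because $u^{\pm\tau}=\bar u$ outside $O$ and $\alpha(\bar u-u_d)+p=0$ in $O$. Furthermore,

$$R_l(\tau\eta)+R_l(-\tau\eta)=\big(\tau|c_l\cdot v_{i,I}|\,\varphi-|\sigma_l(\bar y)|\big)_+.$$

For $l\in I\setminus\{i\}$ this is zero by (2.1). For $l\notin I$ it is zero when $\tau$ is small, since $\varphi\le b_+\le|\sigma_l(\bar y)|$. We obtain

$$\int_Qq_i\,\big(\tau\varphi-|\sigma_i(\bar y)|\big)_+\le C\tau^2.\tag{5.4}$$

The integrand is nonnegative, because $q_i>0$ wherever $\varphi>0$.

Now take a point of $O\cap\{q_i>0\}$ at which $\sigma_i(\bar y)=0$, and let $I$ be the value of $I(\bar y)$ there. Then $b>0$ at this point. So $\varphi\ge2\kappa$ and $q_i\ge\kappa$ on a ball $B$ around it, for some $\kappa>0$. From (5.4) we get

$$\kappa^2\tau\,\big|B\cap\{|\sigma_i(\bar y)|\le\kappa\tau\}\big|\le C\tau^2.$$

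Near points with $\sigma_i(\bar y)\ne0$, the set $\{|\sigma_i(\bar y)|\le\tau\}$ is empty for small $\tau$. A covering argument and monotonicity in $\tau$ prove (5.3).

Letting $\tau\searrow0$ shows that $O\cap\{q_i>0\}\cap\{\sigma_i(\bar y)=0\}$ is a null set. By Lemma 2.3, this is (2.3). □

**Remark 5.7.** Estimates of the form (5.3) are imposed as a structural assumption in second-order theories such as [15]. Here the estimate is a conclusion, on the set where the kink enters the Lagrangian with the concave sign. The bound $C\varepsilon^{-2}$ counts iterations for a given $\varepsilon$. We do not claim a convergence rate for $u_\varepsilon$.

## 6. Application to concrete settings.

### 6.1. The heat equation with the max-function.

Take the state equation of [13, Section 6], that is, $m=N=D=1$ and $f(y)=-y_+$. Let $\ell=0$, and let $U$ be a closed interval with $0\notin\partial U$. Then $q_1=-p$. For $U=\mathbb R$, Definition 2.2 reproduces the strong stationarity system (6.11) of [13] with $\lambda=-\chi p$.

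Theorem 5.4 applies as soon as

$$y_d-\alpha(\partial_t+\Delta)u_d\notin\{0,\alpha u_d\}\qquad\text{a.e. on }\{u_d<0\}.$$

Theorem 5.6 applies without this condition, and Algorithm 5.5 uses a single test direction with both signs.

### 6.2. Sharpness of the thresholds.

In the rest of the paper, $\Omega=\,]0,1[$ with Neumann conditions, $m=N=D=\alpha=1$, $U=\mathbb R$ and $\sigma_1(y)=y$. We first consider

$$F(y,z)=1+y-2z,\qquad f(y)=1-|y|,\qquad T=\beta=y_T=1,\qquad y_0=y_d=u_d=\ell=0.\tag{6.1}$$

Here $y_0^\pm=\mp1$ in the notation of Section 5.1, so $y_d$ is nonresonant. The control $\bar u=1$ has the state $\bar y=0$. It is C-stationary with $p=-1$, $q_1=2$ and $\chi=\frac12$, and these multipliers are unique. Thus $\bar u$ is neither M- nor strongly stationary. This persists for every $y_d$ with $\|y_d\|_{L^\infty}<1$, with $\chi=(1-y_d)/2$. So C- and strong stationarity differ for an open set of desired states.

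**Proposition 6.1.** *Consider (6.1) with any kernel satisfying Assumption 3.1, and let $\Lambda_\varepsilon\to\infty$. For each of the following conditions, there is a sequence $u_\varepsilon\to\bar u$ that satisfies it for small $\varepsilon$:*

1. *$r_\varepsilon(u_\varepsilon)\le\sqrt\varepsilon$, and $j_\varepsilon''(u_\varepsilon)[h,h]\ge-\Lambda_\varepsilon\|h\|^2$ for all $h$;*
2. *$r_\varepsilon(u_\varepsilon)\le\Lambda_\varepsilon\sqrt\varepsilon$, and $j_\varepsilon''(u_\varepsilon)[h,h]\ge\frac12\|h\|^2$ for all $h$.*

*Proof.* All states and controls constructed here are independent of $x$. For $k\in\mathbb N$, put $\tau=1/(4k+1)$ and

$$y_k(t)=\frac12\Big(1-\frac{\cosh\sqrt2(t-\tau)}{\cosh\sqrt2\,\tau}\Big)\ \text{ on }[0,2\tau],\qquad y_k(t+2\tau)=-y_k(t).$$

Then $y_k\in C^1$ has only simple zeros, and

$$y_k''=2y_k-\operatorname{sgn}y_k\ \text{ a.e.},\qquad y_k(0)=0,\qquad y_k'(1)=0,\qquad y_k(1)>0.$$

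Set $u_k=y_k'+f(y_k)$ and $p_k=-u_k$. The above identities give $-p_k'+f'(y_k)p_k=y_k$ and $p_k(1)=y_k(1)-1$. Moreover, $u_k\to\bar u$ uniformly.

For $L\ge0$, we steepen the zero crossings by setting

$$y_\varepsilon=y_k+L\max\{-\varepsilon,\min\{y_k,\varepsilon\}\},\qquad u_\varepsilon=y_\varepsilon'+f_\varepsilon(y_\varepsilon).$$

Since the zeros are simple, $\|u_\varepsilon-u_k\|\le C_kL\sqrt\varepsilon+C_{k,L}\,\varepsilon$. The first moment of $\rho$ is finite, so $\|f_\varepsilon'(y_\varepsilon)-f'(y_k)\|_{L^1(0,1)}\le C_k\varepsilon$. Gronwall's lemma gives $\|p_\varepsilon-p_k\|_{L^\infty}\le C_{k,L}\,\varepsilon$. Hence

$$r_\varepsilon(u_\varepsilon)=\|u_\varepsilon+p_\varepsilon\|\le C_kL\sqrt\varepsilon+C_{k,L}\,\varepsilon.$$

Near each zero we substitute $s=y_\varepsilon/\varepsilon$, and elsewhere we use $s\rho(s)\to0$. This shows

$$\limsup_{\varepsilon\searrow0}\int_0^1\rho_\varepsilon(y_\varepsilon)\,dt\le C_k\Big(\frac1{1+L}+\int_{|s|>1+L}\rho\Big).$$

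In this example, (E) gives for small $\varepsilon$

$$j_\varepsilon''(u_\varepsilon)[h,h]\ge\|h\|^2+2\int_Qp_\varepsilon\rho_\varepsilon(y_\varepsilon)\eta^2\ge\Big(1-C_k\int_0^1\rho_\varepsilon(y_\varepsilon)\,dt\Big)\|h\|^2.$$

For $L=0$, the residual is at most $C_k\varepsilon$ and the Hessian is at least $-C_k$. For sufficiently large $L=L_k$, the residual is at most $C_k\sqrt\varepsilon$ and the Hessian is at least $\frac12$, once $\varepsilon$ is small. In both cases it remains to let $k=k(\varepsilon)\to\infty$ sufficiently slowly. □

**Remark 6.2.** The interval condition in Assumption 3.1 cannot be dropped either. Let $\rho$ be even with $\rho(0)=0$. In (6.1), the control $u_\varepsilon=f_\varepsilon(0)$ then has $y_\varepsilon=0$, $p_\varepsilon=-1$, residual $O(\varepsilon)$ and a positive definite Hessian. Yet $u_\varepsilon\to\bar u$.

### 6.3. Exceptional data are unavoidable.

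**Proposition 6.3.** *There is an instance of (P) with smooth data and a control $\bar u$ that is not strongly stationary, with the following property. For any Lipschitz functions $f_\varepsilon$ converging uniformly to $f$, there are local minimizers of the associated functionals $j_\varepsilon$ that converge to $\bar u$.*

*Proof.* Let $T=\pi/2$, $\beta=y_d=0$ and $F(y,z)=z-y$, so that $f(y)=(-y)_+$. Choose a smooth function $\bar y(t)$ that is positive on $[0,1[$ and zero on $[1,T]$. Set

$$y_0=\bar y(0),\qquad\bar u=\bar y',\qquad u_d=\bar y'+\cos t.$$

Then (2.2b) forces $q_1=p=\cos t$. This is positive on $]1,T[\,\times\Omega$, where $\bar y=0$. So $\bar u$ is not strongly stationary.

Let $0\le\theta\in C_c^\infty(]0,T[)$ be nonzero, and let $\psi\ge0$ be smooth with zero set $\{0\}\cup\{1/k:k\in\mathbb N\}$. Choose a smooth $\ell$ as in Assumption 2.1 such that, with $\zeta=y-\bar y(t)$,

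$$\tfrac12y^2+\ell(t,y)=\zeta\sin t-\tfrac12\zeta^2+\theta(t)\,\psi(\zeta/\sin t)\qquad\text{for }|\zeta|\le2.$$

Let $u$ have a state $y\ge0$ with $|\zeta|\le2$. Then $u-u_d=\zeta_t-\zeta_{xx}-\cos t$, and integration by parts gives

$$j(u)-j(\bar u)=\tfrac12\big(\|\zeta_t\|^2-\|\zeta\|^2+\|\zeta_{xx}\|^2+\|\zeta_x(T)\|_{L^2(\Omega)}^2\big)+\int_Q\theta\,\psi(\zeta/\sin t).$$

By Wirtinger's inequality on $]0,\pi/2[$, this is nonnegative. It vanishes exactly for $\zeta=s\sin t$ with a constant $s$ satisfying $\psi(s)=0$.

The states $\bar y+k^{-1}\sin t$ are positive on $\bar Q$, and $\mathbb W\hookrightarrow C(\bar Q)$ for $n=1$. Hence their controls $u_k=\bar u+k^{-1}\cos t$ are strict local minimizers of $j$.

Fix $k$, and minimize $j_\varepsilon$ over a closed ball around $u_k$ on which $u_k$ is the only minimizer of $j$. Each of $j$ and $j_\varepsilon$ is the sum of a weakly sequentially continuous functional and $\frac12\|u-u_d\|^2$, and $j_\varepsilon\to j$ uniformly on the ball. So minimizers exist and converge weakly to $u_k$. They converge strongly because the optimal values converge. For small $\varepsilon$ they are interior points of the ball, and thus local minimizers of $j_\varepsilon$. Since $u_k\to\bar u$, a diagonal choice finishes the proof. □

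## Appendix A. A rough direction.

**Lemma A.1.** *The continuous function $w_0(t)=\sum_{k\ge1}\frac1{k!}\sin(2^{k^3}t)$ agrees with no Hölder function $g$ on a subset of $Q$ of positive measure.*

*Proof.* Put $\omega_k=2^{k^3}$. Fix $x\in\Omega$ and a compact time interval on which $g(\cdot,x)$ is Hölder continuous with exponent $\gamma>0$. Divide it into subintervals of length $2\pi/\omega_k$, up to one shorter remainder.

On each subinterval, $g(\cdot,x)$ varies by $O(\omega_k^{-\gamma})$. The sum of the first $k-1$ terms of $w_0$ varies by $O(\omega_{k-1}/\omega_k)$, and the terms after the $k$-th sum to $O(1/(k+1)!)$. All three quantities are $o(1/k!)$.

On the part of the subinterval where $g(\cdot,x)=w_0$, the values of $\sin(\omega_kt)$ therefore lie in an interval of length $o(1)$. This part has relative measure $o(1)$, uniformly over the subintervals. Let $k\to\infty$ and apply Fubini's theorem. □
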